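# Faster Higher-Order Dual and Primal–Dual Methods for Linearly Constrained Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many exact Lagrangian minimizations and derivative evaluations are needed to minimize a strongly convex function with a Lipschitz Hessian under linear equality constraints. Fazlyab, Koppel, Ribeiro, and Preciado obtained dual suboptimality $\mathcal O(1/k^3)$ for this problem, and an optimal second-order method applied to the dual function gives $\mathcal O(1/k^{7/2})$. Under the same assumptions, and with the same problem-dependent constant, we prove two faster rates. A method that, like theirs, sees the objective only at Lagrangian minimizers attains $\mathcal O(1/k^5)$. A method that may also differentiate the objective at other points attains $\mathcal O(1/k^{13/2})$, and in high dimension no deterministic or randomized method with this access has a better exponent. More generally, when the strongly convex objective has a Lipschitz derivative of order $p-1\ge2$, the optimal rate with both kinds of access is $1/k^{(5p-2)/2}$. For second-order methods confined to Lagrangian minimizers, we locate the optimal exponent between $5$ and $13/2$ but do not determine it.**

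## I. Introduction

Network flow, distributed estimation, and predictive control all lead to problems in which a structured cost is coupled by linear equations,

$$p^\star=\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad Ax=b. \tag{1}$$

Dual methods remove the coupling by minimizing a Lagrangian, and then adjust the multiplier. Their efficiency is measured by the number $k$ of such minimizations needed to reach a given accuracy.

The first-order theory is well developed. Nesterov's acceleration [3] gives dual suboptimality $\mathcal O(1/k^2)$ when $f$ is strongly convex [5], and for general convex $f$ when the Lagrangian is augmented [1], [6]. For a fixed penalty, this rate is optimal in high dimension [7]. Refinements include asymptotic $o(1/k^2)$ estimates for differentiable objectives [8] and cutting-plane methods for problems with few constraints [14].

Higher derivatives allow faster rates. Building on [2], Fazlyab, Koppel, Ribeiro, and Preciado [1] derive dual methods that use $p-1$ derivatives and converge as $\mathcal O(1/k^p)$. Their main second-order result [1, Thm. 3] concerns an $m_f$-strongly convex objective with a bounded, $C_f$-Lipschitz Hessian. With a cubic distance-generating function and zero initial multiplier, it reads

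$$p^\star-d(\nu_k)\le \mathcal O\Big(\frac{L_2\|\lambda^\star\|^3}{k^3}\Big),\qquad L_2=\frac{C_f\|A\|^3}{m_f^3}. \tag{2}$$

Here $d$ is the dual function, $\lambda^\star$ is its maximizer, and $L_2$ is a Lipschitz constant of $\nabla^2d$. The optimal methods of [9]–[11], applied to $d$, raise the exponent to $7/2$. This is the best possible exponent for general convex functions with a Lipschitz Hessian [12].

The dual functions of (1), however, form a much smaller class. This raises a question: *what is the best exponent in (2)?* We show that it is $13/2$ when the derivatives of $f$ may be evaluated anywhere. When they are available only at Lagrangian minimizers, as in [1], we attain the exponent $5$.

The table compares the resulting worst-case complexities, up to constant factors. A *dual call* is a Lagrangian minimization, and a *primal call* evaluates the derivatives of $f$ at a chosen point. We write $r=C_f\|A\|\|\lambda^\star\|/m_f^2$, and the target accuracy is $\varepsilon\,m_f^3/C_f^2$.

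| Method | Calls used | Number of calls |
|---|---|---|
| Accelerated dual Newton [1] | dual | $r\,\varepsilon^{-1/3}$ |
| Optimal second-order method on $d$ [10], [11] | dual | $r^{6/7}\varepsilon^{-2/7}$ |
| Ball acceleration on $d$ [13] | dual | $r^{2/3}\operatorname{polylog}(r/\varepsilon)$ |
| **This paper** | dual | $r^{1/3}+\log\log(1/\varepsilon)$ |
| Restarts on the feasible set [10], [12] | primal, after one dual | $r^{2/7}+\log\log(1/\varepsilon)$ |
| **This paper (optimal in high dimension)** | both | $r^{2/9}+\log\log(1/\varepsilon)$ |

Like (2), these bounds do not depend on the dimension, the largest curvature of $f$, or the smallest singular value of $A$. This distinguishes them from the usual linear rates.

The $13/2$ rate comes from a short argument that combines known methods: first-order dual steps shrink the region in which a higher-order primal method has to search (Sections III and IV). The exponent $5$ rests on a shifted Hessian preconditioner whose condition number grows only linearly with the radius of that region. Section V proves that the combination is optimal. For every order $p\ge3$, it also gives the optimal trade-off between the two kinds of calls when the dual budget is the smaller one. The first-order case $p=2$ is not improved here.

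## II. Strongly Convex Problems with Linear Constraints

### A. Notation and Preliminaries

Vector norms are Euclidean, and matrices and multilinear forms carry the induced norms. The $j$-th derivative of $f$ is $D^jf$. We fix an integer $p\ge3$; as in [1], methods use derivatives up to order $p-1$. The constants $c,C>0$, and those hidden in $\mathcal O$ and $\Theta$, depend only on $p$ unless stated otherwise. We set

$$\alpha=\frac{3p-2}{2p-4},$$

so that $\alpha=7/2$ when $p=3$.

### B. Problem Statement

We assume that (1) is feasible. After expressing the constraints in an orthonormal basis of the range of $A$, we may take $A\in\mathbb R^{m\times n}$ to have full row rank.

**Assumption 1 (Curvature and Smoothness)** *The function $f:\mathbb R^n\to\mathbb R$ is $p-1$ times continuously differentiable. For some $m_f,\beta,C_f>0$ and all $x,y$,*

$$\nabla^2f(x)\succeq m_fI,\qquad \nabla^2f(x)\succeq\beta A^\top A,\qquad \|D^{p-1}f(x)-D^{p-1}f(y)\|\le C_f\|x-y\|.$$

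The second inequality follows from the first with $\beta=m_f/\|A\|^2$. Hence, for $p=3$, Assumption 1 is implied by the hypotheses of [1, Thm. 3]. For $p>3$, we place the smoothness hypothesis on $f$, whereas [1] places it on $d$.

A separate parameter $\beta$ also covers augmented Lagrangians. If $f=f_0+\frac\rho2\|Ax-b\|^2$ with $f_0$ convex, we may take $\beta=\rho$, and only the sum has to be strongly convex.

Define

$$\mathcal L(x,\lambda)=f(x)+\lambda^\top(Ax-b),\qquad \bar x(\lambda)=\operatorname*{argmin}_x\mathcal L(x,\lambda),\qquad d(\lambda)=\mathcal L(\bar x(\lambda),\lambda).$$

There is a unique saddle point $(x^\star,\lambda^\star)$, and $d(\lambda^\star)=p^\star$. We start from $\lambda=0$; another initial multiplier can be absorbed into $f$ as an affine term. Our bounds involve two lengths and their ratio,

$$\ell=\frac{\|\lambda^\star\|}{\sqrt{m_f\beta}},\qquad \sigma=\Big(\frac{m_f}{C_f}\Big)^{1/(p-2)},\qquad r=\frac{\ell}{\sigma}. \tag{3}$$

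For $p=3$ and $\beta=m_f/\|A\|^2$, we have $C_f\ell^3=L_2\|\lambda^\star\|^3$, the constant in (2).

### C. Oracle Model and Normalization

A method knows $A,b,m_f,\beta,C_f$ and learns about $f$ through two operations.

- A *dual call* at $\lambda$ returns $\bar x(\lambda)$ and the derivatives of $f$ of orders $0,\dots,p-1$ at that point.
- A *primal call* at $x$ returns the same derivatives at $x$.

Other computation is not counted. One iteration of the accelerated dual Newton method of [1] consists of two dual calls.

Replace $f(x)$ by $f(\sigma x)/(m_f\sigma^2)$ and $(A,b)$ by $\sqrt{\beta/m_f}\,(A,b/\sigma)$. The resulting *normalized* problem satisfies

$$m_f=\beta=C_f=1,\qquad\|\lambda^\star\|=r.$$

All lemmas, proofs, and algorithms below refer to the normalized problem, for which we write $F(\lambda)=p^\star-d(\lambda)$. To return to the original units, multiply $F$ by $m_f\sigma^2$ and note that $m_f\sigma^2r^p=C_f\ell^p$.

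## III. Localizing the Primal Solution

We develop three ingredients: an initial estimate of $x^\star$, a way to halve its error, and a rapidly convergent local step.

### A. Initial Dual Ascent

**Lemma 1** *Under Assumption 1, $F$ is convex and twice continuously differentiable, with*

$$\nabla F(\lambda)=b-A\bar x(\lambda),\qquad \nabla^2F(\lambda)=A[\nabla^2f(\bar x(\lambda))]^{-1}A^\top\preceq I. \tag{4}$$

*Moreover,*

$$\max\big\{\|\bar x(\lambda)-x^\star\|,\ \|A\bar x(\lambda)-b\|\big\}\le\sqrt{2F(\lambda)}. \tag{5}$$

*Proof:* See Appendix VII-A. ■

For a convex function with a $1$-Lipschitz gradient, $K$ steps of Nesterov's method give error at most $2R^2/(K+1)^2$, where $R$ is the initial distance to a minimizer [3], [4, Thm. 4.4]. Thus $K$ dual calls produce a multiplier $\nu$ with

$$\|\bar x(\nu)-x^\star\|\le\sqrt{2F(\nu)}\le 2r/K. \tag{6}$$

This primal estimate is well known; see [5].

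### B. Halving the Error with Primal Calls

We use the following result of Kovalev and Gasnikov [10]; see also [11]. Let $g$ be convex on a Euclidean space, with a $1$-Lipschitz derivative of order $p-1$. Given $\delta$, $\epsilon$, and a point within distance $\delta$ of a minimizer, their method finds $x$ with $g(x)-\min g\le\epsilon$ using

$$\mathcal O\big(1+(\delta^p/\epsilon)^{2/(3p-2)}\big) \tag{7}$$

evaluations of $g$ and its first $p-1$ derivatives. The next lemma is the standard restart argument, as in [12].

**Lemma 2** *Under Assumption 1, given $\delta>0$ and $x$ with $\|x-x^\star\|\le\delta$, a point within distance $\delta/2$ of $x^\star$ can be found with $\mathcal O(1+\delta^{1/\alpha})$ primal calls.*

*Proof:* Project $x$ onto the feasible affine set, which does not increase its distance to $x^\star$. Apply (7) to the restriction of $f$ to this set, with $\epsilon=\delta^2/8$. Every feasible $z$ satisfies $f(z)-p^\star\ge\frac12\|z-x^\star\|^2$, and the claim follows. ■

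### C. Halving the Error with Dual Calls

A purely dual method cannot choose where $f$ is differentiated, so Lemma 2 is unavailable to it. We instead precondition an accelerated gradient method with one frozen Hessian. This device is used in [13] on regions where the Hessian changes by a constant factor.

Our regions are larger. Over a primal distance $\delta$, the Hessian can grow or shrink by a factor $1+\delta$, so freezing it gives only the bound $(1+\delta)^2$ on the condition number. Shifting the primal Hessian before inverting it reduces the bound to order $1+\delta$.

Given a multiplier $\nu_0$ and $\delta>0$, set

$$M=A\big[\nabla^2f(\bar x(\nu_0))+(1+6\delta)I\big]^{-1}A^\top,\qquad\kappa=2+12\delta,\qquad\tau=\kappa^{-1/2}. \tag{8}$$

Starting from $\mu_0=\nu_0$, run Nesterov's method in the metric $M$:

$$\begin{aligned}
\lambda_j&=\frac{\nu_j+\tau\mu_j}{1+\tau},& g_j&=M^{-1}\nabla F(\lambda_j),\\
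\nu_{j+1}&=\lambda_j-g_j/\kappa,&\quad \mu_{j+1}&=(1-\tau)\mu_j+\tau(\lambda_j-g_j).
\end{aligned} \tag{9}$$

**Lemma 3** *Let Assumption 1 hold with $p=3$, and suppose that $\sqrt{2F(\nu_0)}\le\delta$. Then $\sqrt{2F(\nu_J)}\le\delta/2$ for $J=\lceil3\sqrt\kappa\rceil$. Computing $\nu_J$ takes $\mathcal O(1+\sqrt\delta)$ dual calls and uses only one Hessian.*

*Proof:* See Appendix VII-B. ■

### D. Local Steps and Multiplier Recovery

Let $f_{p-1}(\cdot\,;x)$ be the Taylor polynomial of $f$ of degree $p-1$ at $x$. Following [15], define the convex model

$$\Omega_x(z)=f_{p-1}(z;x)+\frac{\|z-x\|^p}{p\,(p-2)!}.$$

The *model step* at $x$ returns the pair $(x^+,\lambda^+)$ that solves

$$\nabla\Omega_x(x^+)+A^\top\lambda^+=0,\qquad Ax^+=b. \tag{10}$$

For $p=3$, this is a constrained cubic Newton step. The fast local convergence of such steps is known [16]. We need a version that also controls the dual value.

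**Lemma 4** *Under Assumption 1, (10) has a unique solution for every $x$. If $e=\|x-x^\star\|\le1/12$, then*

$$\max\big\{\|x^+-x^\star\|,\ \sqrt{2F(\lambda^+)}\big\}\le6e^{p-1}.$$

*Proof:* See Appendix VII-C. ■

## IV. Higher-Order Dual Acceleration

Algorithm 1 assembles these ingredients. Option P uses both kinds of calls, and option D uses dual calls only. Neither needs to know $r$. Instead, Stage 2 starts from a radius of the largest order that its budget can handle.

---

**Algorithm 1** Three-Stage Dual Acceleration

**Require:** Normalized problem, integers $K,N\ge1$, and option P ($p\ge3$) or option D ($p=3$).

1. **Dual ascent.** Run $K$ steps of Nesterov's method on $F$ from $0$, obtaining $\nu$. Compute $x^{(1)}=\bar x(\nu)$.
2. **Halving.**
   - *Option P:* Set $x=x^{(1)}$ and $\delta=N^\alpha$. While $\delta>1/12$, update $x$ by Lemma 2 and halve $\delta$. If a run exceeds the call budget of that lemma, stop it and leave $x$ unchanged. Let $x^{(2)}$ be the final $x$.
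   - *Option D:* Set $\lambda=\nu$ and $\delta=N^2$. While $\delta>1/12$, run (8)–(9) from $\nu_0=\lambda$, replace $\lambda$ by $\nu_J$, and halve $\delta$. Let $x^{(2)}=\bar x(\lambda)$.
3. **Local steps.** From each of $x^{(1)}$ and $x^{(2)}$, perform $N$ model steps (10). After each step, move to $x^+$ under option P and to $\bar x(\lambda^+)$ under option D. Let $\lambda^{(1)}$ and $\lambda^{(2)}$ be the last multipliers of the two runs.

**Return** the element $\hat\nu$ of $\{\nu,\lambda^{(1)},\lambda^{(2)}\}$ with the largest dual value.

---

### A. Primal–Dual Method: $p\ge3$

**Theorem 1 (Primal–Dual Acceleration)** *Under Assumption 1, option P makes at most $K+3$ dual calls and $\mathcal O(N)$ primal calls. In the original units, its output satisfies*

$$\frac\beta2\|A\bar x(\hat\nu)-b\|^2\le p^\star-d(\hat\nu)\le\mathcal O\Big(\frac{C_f\ell^p}{K^pN^{(3p-2)/2}}\Big). \tag{11}$$

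*If $KN^\alpha\ge2r$, then also $p^\star-d(\hat\nu)\le m_f\sigma^2\,4^{-2^N}$.*

*Proof:* Stage 1 makes $K+1$ dual calls, and the final comparison makes two. The radii in Stage 2 decrease geometrically and exceed $1/12$, so the costs in Lemma 2 sum to $\mathcal O((N^\alpha)^{1/\alpha})=\mathcal O(N)$. Stage 3 makes at most $2N$ primal calls. The left inequality in (11) is (5).

Put $\Delta=2r/K$. If $\Delta>N^\alpha$, then (6) gives

$$F(\hat\nu)\le\frac{\Delta^2}2\le\frac{\Delta^p}{2N^{\alpha(p-2)}}. \tag{12}$$

Now suppose that $\Delta\le N^\alpha$. By (6) and induction, Lemma 2 applies throughout Stage 2, so $\|x^{(2)}-x^\star\|\le1/12$. Since also $\|x^{(1)}-x^\star\|\le\Delta$, one run of Stage 3 starts within distance $e_0=\min\{\Delta,1/12\}$ of $x^\star$.

Define $e_{i+1}=6e_i^{p-1}$. Then $6e_{i+1}\le(6e_i)^{p-1}$, so every $e_i$ is at most $1/12$. By Lemma 4, after $i\ge1$ steps of that run, both the distance to $x^\star$ and $\sqrt{2F(\lambda^+)}$ are at most $e_i$. Since $2(p-1)^N\ge p$ and $12e_0\le1$,

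$$F(\hat\nu)\le(6e_0)^{2(p-1)^N}\le(12e_0)^p\,4^{-2^N}=\min\{12\Delta,1\}^p\,4^{-2^N}. \tag{13}$$

This proves the last assertion. Both (12) and (13) are $\mathcal O(\Delta^p/N^{\alpha(p-2)})$, and $\alpha(p-2)=(3p-2)/2$. Restoring the units gives (11). ■

Each dual call in Stage 1 uses only first-order information. Its effect is nevertheless of order $p$, because it shrinks a distance that enters the higher-order estimate to the $p$-th power.

### B. Purely Dual Method: $p=3$

**Theorem 2 (Purely Dual Acceleration)** *Let Assumption 1 hold with $p=3$. Option D makes $\mathcal O(K+N)$ dual calls and no primal calls. In the original units, its output satisfies*

$$\frac\beta2\|A\bar x(\hat\nu)-b\|^2\le p^\star-d(\hat\nu)\le\mathcal O\Big(\frac{C_f\ell^3}{K^3N^2}\Big). \tag{14}$$

*If $KN^2\ge2r$, then also $p^\star-d(\hat\nu)\le m_f\sigma^2\,4^{-2^N}$.*

*Proof:* All derivatives are taken at Lagrangian minimizers. The costs in Lemma 3 sum to $\mathcal O(N)$, and Stage 3 makes $2N$ dual calls.

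Put $\Delta=2r/K$. If $\Delta>N^2$, then (6) gives $F(\hat\nu)\le\Delta^3/(2N^2)$. Otherwise, (6) and Lemma 3 maintain $\sqrt{2F(\lambda)}\le\delta$ throughout Stage 2, so $\|x^{(2)}-x^\star\|\le1/12$ by (5). Also by (5), the point $\bar x(\lambda^+)$ obeys the distance bound that Lemma 4 gives for $x^+$. Hence (13) holds again, and both assertions follow. ■

### C. Parameter Selection

The budget need not be fixed in advance. Run Algorithm 1 with $K=N=1,2,4,\dots$, and let $\hat\nu_k$ be the best output obtained within the first $k$ calls.

**Corollary 1** *Under Assumption 1, for all $k\ge C$,*

$$p^\star-d(\hat\nu_k)\le\begin{cases}\mathcal O\big(C_f\ell^p/k^{(5p-2)/2}\big)&\text{under option P},\\[2pt] \mathcal O\big(C_f\ell^3/k^5\big)&\text{under option D, with }p=3.\end{cases} \tag{15}$$

*For $0<\varepsilon\le1/16$, accuracy $m_f\sigma^2\varepsilon$ is reached within $\mathcal O(r^{(2p-4)/(5p-6)}+\log\log(1/\varepsilon))$ calls under option P, and within $\mathcal O(r^{1/3}+\log\log(1/\varepsilon))$ calls under option D.*

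*Proof:* A run with $K=N$ costs $\mathcal O(N)$ calls, so the last completed run has $N\ge ck$. Apply Theorems 1 and 2, noting that $\alpha+1=(5p-6)/(2p-4)$. ■

Under the hypotheses of [1, Thm. 3], the two bounds in (15) are $\mathcal O(L_2\|\lambda^\star\|^3/k^{13/2})$ and $\mathcal O(L_2\|\lambda^\star\|^3/k^5)$.

## V. Lower Complexity Bounds

Option P uses the two kinds of calls in separate stages. We now show that no other way of combining them gives a better order.

The construction starts from a chain function, as in [12], and divides its links between two blocks, as in [17]–[19]. Flat links and random rotations follow [18], and large queries are neutralized by a radial term, as in [20].

The additional ingredient is a gradual division of the chain. The weight of a link passes from one block to the other over $h$ consecutive links. A dual call then reveals at most $2h$ new directions, while the main contribution to the multiplier is reduced by the factor $h$.

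**Lemma 5 (Divided Chain)** *There is $c_\theta>0$, depending only on $p$, with the following property. Let $h,K,N$ be positive integers, let $T\ge t_*:=2h(K+1)+N$ be an integer, and let $\xi_1>\dots>\xi_T>0$. Put $s_j=\xi_j-\xi_{j+1}$ and $q_j=2\sum_{i>j}\xi_i$, and suppose that*

$$q_j\le c_\theta\,s_j^{p-1}\qquad(1\le j<T). \tag{16}$$

*For every randomized method making at most $K$ dual and $N$ primal calls, there is a normalized instance satisfying Assumption 1, with bounded Hessian and $\|A\|=1$, such that*

$$\|\lambda^\star\|\le\sqrt2\Big(\|\xi\|+\frac{\|(q_1,\dots,q_T)\|}{h}\Big), \tag{17}$$

*and the output satisfies $F(\hat\nu)\ge\frac12\sum_{j\ge t_*}\xi_j^2$ with probability at least $3/4$.*

*Proof:* See Appendix VII-D. ■

**Theorem 3 (Lower Bounds)** *Fix $m_f,\beta,C_f>0$ and a randomized method. In each case below, there is an instance of sufficiently large dimension, satisfying Assumption 1, on which the stated inequality holds with probability at least $3/4$.*

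*(a) Suppose that the method makes at most $K$ dual and $N$ primal calls, where $1\le K\le N$, and let $\bar r\ge CKN^\alpha$. The instance has $r\le\bar r$ and*

$$p^\star-d(\hat\nu)\ge c\,m_f\sigma^2\,\frac{\bar r^2}{K^2}. \tag{18}$$

*(b) Suppose that the method makes at most $k\ge1$ calls in total. The instance has $r\le1$ and*

$$p^\star-d(\hat\nu)\ge m_f\sigma^2\exp(-C^k).$$

*Both instances have bounded Hessians and satisfy $\beta=m_f/\|A\|^2$.*

*Proof:* (a) Apply Lemma 5 with

$$h=\lceil N/K\rceil,\qquad T=18N,\qquad \xi_j=s(T+1-j),\qquad s=\frac{\bar r}{27KT^{3/2}}.$$

Then $t_*\le9N=T/2$, $s_j=s$, and $q_j\le sT^2$ for $j\ge1$. Condition (16) holds when $s^{p-2}\ge T^2/c_\theta$, that is, when $\bar r\ge27c_\theta^{-1/(p-2)}KT^\alpha$. Since $T/h\le18K$, (17) gives

$$\|\lambda^\star\|\le\sqrt2\,sT^{3/2}(1+18K)\le\bar r.$$

Finally, $\frac12\sum_{j\ge t_*}\xi_j^2\ge s^2T^3/48=\bar r^2/(48\cdot27^2K^2)$.

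(b) Take $h=1$, $K=N=k$, and $T=t_*=3k+2$. Let $\xi_1=\min\{1/9,\,2^{-p-1}c_\theta\}$ and $\xi_{j+1}=\xi_j^p$. Then $s_j\ge\xi_j/2$ and

$$q_j\le4\xi_j^p\le2^{p+1}\xi_1s_j^{p-1},$$

so (16) holds. By (17), $\|\lambda^\star\|\le6\sqrt2\,\xi_1\le1$. The error is at least $\frac12\xi_T^2=\frac12\xi_1^{2p^{3k+1}}\ge\exp(-C^k)$. ■

At $\bar r=CKN^\alpha$, the right side of (18) equals a constant times

$$\frac{C_f(\sigma\bar r)^p}{K^pN^{(3p-2)/2}},$$

and $\ell\le\sigma\bar r$. Hence (11) has the optimal order whenever $K\le N$. Taking $K=N=k$ shows that the exponent $(5p-2)/2$ in (15) is optimal. For $p=3$, the hard instances satisfy all hypotheses of [1, Thm. 3].

**Corollary 2 (Minimax Complexity)** *Let $\bar r\ge1$ and $0<\varepsilon\le c$. Consider all instances, of all dimensions, that satisfy Assumption 1 with $r\le\bar r$. The least total number of dual and primal calls that guarantees $p^\star-d(\hat\nu)\le m_f\sigma^2\varepsilon$ with probability at least $1/2$ is*

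$$\Theta\Big(\bar r^{\frac{2p-4}{5p-6}}+\log\log\frac1\varepsilon\Big).$$

*Proof:* Corollary 1 gives the upper bound. Suppose that $k$ calls suffice. For small enough $\varepsilon$, Theorem 3(b) gives $k\ge c\log\log(1/\varepsilon)$. If $\bar r\ge Ck^{\alpha+1}$, then Theorem 3(a) with $K=N=k$ bounds the normalized error below by a positive constant, a contradiction for small $\varepsilon$. Thus $k\ge c\,\bar r^{1/(\alpha+1)}$ as well. ■

## VI. Conclusion

For strongly convex objectives with a Lipschitz Hessian, the exponent $3$ of the accelerated dual Newton method can be raised to $5$ with the same oracle. It can be raised to $13/2$ when derivatives may be evaluated at arbitrary points, and this value is optimal in high dimension, even for randomized methods. The latter result extends to every order $p\ge3$. All of these statements count oracle calls and assume exact Lagrangian minimization. The best exponent for purely dual second-order methods lies in $[5,13/2]$, and its value remains open.

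## VII. Appendix

### A. Proof of Lemma 1

The formulas in (4) follow from the implicit function theorem applied to $\nabla f(\bar x(\lambda))+A^\top\lambda=0$, as in [1, Lemma 1]. Write $G=\nabla^2f(\bar x(\lambda))$. The inequality $A^\top A\preceq G$ gives $\|AG^{-1/2}\|\le1$, and hence $AG^{-1}A^\top\preceq I$.

Since $x^\star$ is feasible,

$$F(\lambda)=\mathcal L(x^\star,\lambda)-\mathcal L(\bar x(\lambda),\lambda).$$

Expanding $\mathcal L(\cdot,\lambda)$ around its minimizer and using either curvature bound of Assumption 1 gives (5). ■

### B. Proof of Lemma 3

Let $S=\{\lambda:\sqrt{2F(\lambda)}<5\delta\}$. This set is open and convex, and it contains $\lambda^\star$. Write $H=\nabla^2f(\bar x(\nu_0))$. For $\lambda\in S$, (5) gives $\|\bar x(\lambda)-\bar x(\nu_0)\|\le6\delta$. Therefore $G=\nabla^2f(\bar x(\lambda))$ satisfies

$$G\preceq H+(1+6\delta)I\preceq G+(1+12\delta)I\preceq\kappa G.$$

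Inverting and using (4), we obtain

$$M\preceq\nabla^2F\preceq\kappa M\quad\text{on }S. \tag{19}$$

In the rest of this proof, norms, inner products, and gradients are taken in the metric $M$.

We first derive two consequences of (19). Let $\lambda\in S$ have gradient $g$. As long as the segment $\lambda-tg$, $0\le t\le1/\kappa$, remains in $S$, (19) shows that $F$ does not exceed $F(\lambda)$ on it. The segment therefore never reaches the boundary of $S$, and

$$0\le F(\lambda-g/\kappa)\le F(\lambda)-\frac{\|g\|^2}{2\kappa}. \tag{20}$$

In particular, $\|g\|^2\le2\kappa F(\lambda)$. Along any segment $\lambda+tw$, up to its first exit from $S$, it follows that

$$2F(\lambda+tw)\le\big(\sqrt{2F(\lambda)}+t\sqrt\kappa\,\|w\|\big)^2.$$

Consequently,

$$\sqrt{2F(\lambda)}+\sqrt\kappa\,\|w\|<5\delta\quad\Longrightarrow\quad\lambda+w\in S. \tag{21}$$

Now define $E_j=F(\nu_j)+\frac12\|\mu_j-\lambda^\star\|^2$. By (19), $E_0\le2F(\nu_0)\le\delta^2$. Suppose that $E_j\le\delta^2$. Then $\nu_j\in S$, and both $\nu_j$ and $\mu_j$ lie within distance $\sqrt2\delta$ of $\lambda^\star$. Hence

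$$\sqrt{2F(\nu_j)}+\sqrt\kappa\,\|\lambda_j-\nu_j\|\le\sqrt2\,\delta+\|\mu_j-\nu_j\|\le3\sqrt2\,\delta<5\delta,$$

and (21) gives $\lambda_j\in S$.

Expand the square in the update of $\mu_j$. Using convexity of the squared norm and the identity $\tau(\mu_j-\lambda_j)=\lambda_j-\nu_j$, we obtain

$$\begin{aligned}
\tfrac12\|\mu_{j+1}-\lambda^\star\|^2\le{}&\tfrac{1-\tau}2\|\mu_j-\lambda^\star\|^2+\tfrac\tau2\|\lambda_j-\lambda^\star\|^2+\tfrac1{2\kappa}\|g_j\|^2\\
&+(1-\tau)\langle g_j,\nu_j-\lambda_j\rangle+\tau\langle g_j,\lambda^\star-\lambda_j\rangle.
\end{aligned}$$

Adding (20) at $\lambda_j$ yields

$$\begin{aligned}
E_{j+1}\le{}&(1-\tau)\big[F(\lambda_j)+\langle g_j,\nu_j-\lambda_j\rangle+\tfrac12\|\mu_j-\lambda^\star\|^2\big]\\
&+\tau\big[F(\lambda_j)+\langle g_j,\lambda^\star-\lambda_j\rangle+\tfrac12\|\lambda_j-\lambda^\star\|^2\big].
\end{aligned}$$

The first bracket is at most $E_j$ by convexity. The second is at most $F(\lambda^\star)=0$ by (19). Thus $E_{j+1}\le(1-\tau)E_j$, which closes the induction. Finally, $F(\nu_J)\le e^{-3}\delta^2\le\delta^2/8$. ■

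### C. Proof of Lemma 4

Taylor's theorem gives

$$\|\nabla^2f(z)-\nabla^2f_{p-1}(z;x)\|\le\frac{\|z-x\|^{p-2}}{(p-2)!}.$$

The Hessian of $\|z-x\|^p/p$ is at least $\|z-x\|^{p-2}I$. Therefore $\nabla^2\Omega_x\succeq\nabla^2f\succeq I$, and (10) has a unique solution. Taylor's theorem also gives

$$\|\nabla\Omega_x(z)-\nabla f(z)\|\le\gamma\|z-x\|^{p-1},\qquad\gamma=\frac1{(p-1)!}+\frac1{(p-2)!}.$$

For $p\ge3$, we have $\gamma\le3/2$ and $2^{p-1}\gamma\le6$.

Both $\nabla\Omega_x(x^+)$ and $\nabla f(x^\star)$ lie in the range of $A^\top$, so they are orthogonal to $x^\star-x^+$. Strong convexity of $\Omega_x$ therefore yields

$$\|x^\star-x^+\|^2\le\big(\nabla\Omega_x(x^\star)-\nabla f(x^\star)\big)^\top(x^\star-x^+).$$

Hence $\|x^+-x^\star\|\le\gamma e^{p-1}\le e$, and $\|x^+-x\|\le2e$. It follows that

$$\|\nabla_x\mathcal L(x^+,\lambda^+)\|=\|\nabla f(x^+)-\nabla\Omega_x(x^+)\|\le6e^{p-1}.$$

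Strong convexity of $\mathcal L(\cdot,\lambda^+)$ and feasibility of $x^+$ now give

$$d(\lambda^+)\ge f(x^+)-\tfrac12(6e^{p-1})^2\ge p^\star-\tfrac12(6e^{p-1})^2.\qquad■$$

### D. Proof of Lemma 5

*Construction.* Fix a $C^\infty$ convex function $\theta$ with $\theta=0$ on $(-\infty,1/2]$ and $\theta'=1$ on $[1,\infty)$. Then $0\le\theta'\le1$ and $\theta(t)\ge t-1$. Set $c_\theta=2^{-p-1}/\|\theta^{(p)}\|_\infty$.

Write $x=(z_1,z_2)\in\mathbb R^m\times\mathbb R^m$, and take $A=2^{-1/2}[I,\,-I]$ and $b=0$. Let $u_1,\dots,u_T$ be a uniformly random orthonormal family in $\mathbb R^m$. Define the weights

$$w_{1,j}=\operatorname{dist}(j,2h\mathbb Z)/h,\qquad w_{2,j}=1-w_{1,j}.$$

They lie in $[0,1]$ and change by $1/h$ between consecutive indices. Each of the two sequences vanishes once in every $2h$ consecutive indices. For $1\le t\le T$, let

$$\phi^t(x)=\sum_{i=1}^2\Big[-w_{i,0}\,q_0\,u_1^\top z_i+\sum_{j=1}^{t-1}w_{i,j}\,q_js_j\,\theta\Big(\frac{(u_j-u_{j+1})^\top z_i}{s_j}\Big)\Big].$$

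This function is convex, vanishes at $0$, and depends only on $u_1,\dots,u_t$. Its derivatives of orders $1,\dots,p$ are bounded by some $B\ge1$ that is independent of $t$, $m$, and the $u_j$.

For every $v$, we have $\sum_j((u_j-u_{j+1})^\top v)^2\le4\|v\|^2$. Hölder's inequality and (16) therefore give

$$\|D^p\phi^t\|\le2^pc_\theta\|\theta^{(p)}\|_\infty=\tfrac12.$$

For a large parameter $W\ge1$, define

$$\psi(x)=2BW\theta\Big(\frac{\|x\|}W\Big),\qquad f^t(x)=\tfrac12\|x\|^2+\phi^t(x)+W\theta\Big(\frac{\psi(x)-\phi^t(x)}W\Big).$$

The hard objective is $f=f^T$.

*Regularity.* The map $(a,a')\mapsto a+W\theta((a'-a)/W)$ is convex and nondecreasing in each argument. Hence $\nabla^2f^t\succeq I\succeq A^\top A$.

The $j$-th derivative of $\psi$ is $\mathcal O(BW^{1-j})$ for $j\ge1$, uniformly in $m$. Let $\omega\in[0,1]$ be the value of $\theta'$ at $(\psi-\phi^t)/W$. The chain rule gives

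$$D^pf^t=(1-\omega)D^p\phi^t+\mathcal O(1/W),$$

where the hidden constant depends only on $p$ and $B$. Thus Assumption 1 holds with $C_f=1$ for large $W$. The same estimates show that the Hessian is bounded.

We record two further properties. First,

$$\nabla f^t(x)=\zeta x+(1-\omega)\nabla\phi^t(x)\ \text{ for a scalar }\zeta\ge1,\qquad\|\nabla f^t(x)\|\le\|x\|+2B. \tag{22}$$

Second, if $\|x\|>3W$, then $\psi(x)-\phi^t(x)\ge B(\|x\|-2W)>W$. In this region $\phi^t$ cancels, so all the functions $f^t$ coincide.

*The saddle point.* Let $z^\star=\sum_j\xi_ju_j$ and $x^\star=(z^\star,z^\star)$. Choose $W$ also larger than $2\|x^\star\|$ and $2|\phi^T(x^\star)|$, two numbers that do not depend on $m$ or the $u_j$. Then $f=\frac12\|x\|^2+\phi^T$ near $x^\star$.

Since $\theta'(1)=1$ and $q_T=0$, the gradient $\nabla_{z_i}f(x^\star)$ lies in the span of the $u_j$ and has coordinates

$$\xi_j+w_{i,j}q_j-w_{i,j-1}q_{j-1}=(1-2w_{i,j-1})\xi_j+(w_{i,j}-w_{i,j-1})q_j.$$

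Here we used $q_{j-1}=q_j+2\xi_j$. These coordinates sum to zero over $i=1,2$. Therefore $x^\star$ is optimal, with $\lambda^\star=-\sqrt2\,\nabla_{z_1}f(x^\star)$. Each coordinate has magnitude at most $\xi_j+q_j/h$, which proves (17).

*A simulated run.* Put $\Gamma=\sum_{j\ge t_*}\xi_j^2$, and fix

$$0<\eta<\min\big\{\tfrac14\min_js_j,\ (\sqrt2-1)\sqrt\Gamma\big\}.$$

Let $P_t$ be the orthogonal projection onto the span of $u_{t+1},\dots,u_T$, applied to each block.

Run the method against a simulated oracle with a counter that starts at $0$. A primal call raises the counter from $t$ to $t'=t+1$, and a dual call raises it to $t'=t+2h$. In both cases the answer is computed from $f^{t'}$. Treat the output $\hat\nu$ as one more dual call. The counter never exceeds $t_*$.

For a call made at counter $t$, let $y$ be the query point if the call is primal, and let $y=-A^\top\lambda$ if it is dual. Say that the call is *bad* if

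$$\|y\|\le3W+2B\quad\text{and}\quad\|P_ty\|>\eta.$$

The history up to this call is determined by the method's random seed and $u_1,\dots,u_t$. Conditionally on these, each later $u_j$ is uniform on the unit sphere of a subspace of dimension $m-t$. The conditional expectation of $\|P_ty\|^2$ is thus at most $T\|y\|^2/(m-T)$. By Markov's inequality and a union bound, some call is bad with probability at most

$$\frac{(K+N+1)\,T\,(3W+2B)^2}{(m-T)\,\eta^2}.$$

Choose $m$ so that this is at most $1/4$.

*Agreement with the true run.* Suppose that no call is bad. Consider any call, and let $x$ be the point at which derivatives are returned. We claim that

$$\|x\|>3W\quad\text{or}\quad\|P_{t'-1}x\|\le\eta. \tag{23}$$

For a primal call, this is immediate. For a dual call, we have $\nabla f^{t'}(x)=y$. If $\|x\|\le3W$, then (22) gives $\|y\|\le3W+2B$, and hence $\|P_ty\|\le\eta$.

Fix a block $i$, and choose $l\in\{t,\dots,t'-1\}$ with $w_{i,l}=0$. Take the inner product of block $i$ of the equation $\nabla f^{t'}(x)=y$ with $P_lz_i$, and use (22). The terms of $\phi^{t'}$ with index $j<l$ contribute zero, and the term with index $l$ is absent. Each term with index $j>l$ contributes a nonnegative amount, because $a\,\theta'(a)\ge0$ for all real $a$. Consequently $\|P_lz_i\|^2\le y_i^\top P_lz_i$, and

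$$\|P_{t'-1}z_i\|\le\|P_lz_i\|\le\|P_ly_i\|\le\|P_ty_i\|.$$

Summing the squares over both blocks proves (23).

In the second case of (23), every link with index $j\ge t'$ has argument at most $2\eta/s_j<1/2$, so it vanishes near $x$. Thus $f=f^{t'}$ near $x$ in both cases. Their derivatives at $x$ agree. For a dual call, convexity also shows that $x$ minimizes the true Lagrangian. By induction, the simulated run and the true run coincide.

*The final error.* Apply (23) to the last call, for which $x=\bar x(\hat\nu)$ and $t'\le t_*$. If $\|x\|>3W$, then $\|x-x^\star\|\ge\|x^\star\|\ge\sqrt\Gamma$. Otherwise,

$$\|x-x^\star\|\ge\|P_{t'-1}x^\star\|-\eta\ge\sqrt{2\Gamma}-\eta\ge\sqrt\Gamma.$$

By (5), $F(\hat\nu)\ge\Gamma/2$. This holds with probability at least $3/4$ over the seed and the $u_j$ jointly. It therefore holds with that probability over the seed alone for some fixed choice of the $u_j$. ■
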